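\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Od}{\widetilde O_{\Delta}}
\newcommand{\CP}{\textup{\textsf{ClosestPair}}}
\newcommand{\WU}{\textup{\textsf{WeightUpdate}}}
\newcommand{\SR}{\textup{\textsf{SampleAndReweight}}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Ball}{Ball}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\title{Kirszbraun Regression in Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kirszbraun regression fits a Lipschitz map to $n$ examples in $\R^a\times\R^b$ by least squares, and predicts by extending the fitted map. Zaichyk, Biess, Kontorovich and Makarychev solve the fitting problem to precision $\eps$ in time $\Ot(an^2+bn^3/\eps^{5/2})$. For every fixed $\eps$, we obtain the same guarantee in time $\Ot(n(a+b)+n^{2-\delta})$, where $\delta=\Omega(\eps^{1/3}/\log(1/\eps))$. The algorithm is a reduction to approximate closest pair, and a converse reduction also holds. When the Lipschitz constraints form an arbitrary graph with $m$ edges, we improve their bound $\Ot(m^{3/2}b/\eps^{5/2})$ to $\Ot(mb/\eps)$, for all $\eps$. We give analogous algorithms for multi-point extension, and a prediction data structure whose query time is sublinear in $n$ and linear in $a+b$.
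\end{abstract}

\section{Introduction}

\paragraph{Regression.}
A bound on the Lipschitz constant is one of the most basic regularity assumptions in nonparametric regression. For maps between Euclidean spaces, Kirszbraun's theorem \cite{Kir} makes the resulting learning problem finite-dimensional: it is enough to choose values at the sample points that obey the bound, because such values extend to the whole space. Training therefore consists of \emph{smoothing} the observed labels, and prediction consists of \emph{extending} the smoothed labels.

\paragraph{Convex optimization.}
Smoothing a sample of size $n$ is a convex program with $\binom n2$ quadratic constraints. Zaichyk, Biess, Kontorovich and Makarychev \cite{ZBKM} solve it by multiplicative weight updates (MWU). With $m$ constraints, their method takes about $\sqrt m$ iterations, each of which solves Laplacian systems. On the full program, its runtime is cubic in $n$.

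\paragraph{Motivation and contribution.}
The cubic bound has two causes. An iterate may violate a constraint by a factor of about $\sqrt m$, which slows convergence, and every iteration reads every constraint. We remove the first by a change of variables that controls the Lipschitz constant and the squared loss simultaneously. We remove the second by solving small sampled programs and locating their violated constraints with a closest pair algorithm. The resulting runtime is smaller than the number of constraints, unless the input itself is that large.

\paragraph{Related work.}
The closest work is \cite{ZBKM}, which extends the scalar framework of Gottlieb, Kontorovich and Krauthgamer \cite{GKK}. We quote its bounds from the arXiv version, and we know of no better stated bound for vector-valued smoothing. Related graph problems include grouped least squares \cite{CMMP} and scalar Lipschitz extension \cite{KRSS}. Chen, Graur and Sidford \cite{CGS} solve composite $b$-commodity flow problems in time $m^{1+o(1)}b/\eps$, using almost-linear time convex flow solvers. Their framework may well give the same bound for smoothing polynomially bounded data, although they do not treat this problem. Even that bound would be at least $n^2b$ on the full program.

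We use several ideas from elsewhere. Our change of variables is dual to the preconditioners for transshipment of Sherman \cite{She1} and Rozho\v{n} et al.\ \cite{RGHZL}. It is built from the random partitions of Miller, Peng and Xu \cite{MPX}, turned into partitions of unity in the spirit of Lee and Naor \cite{LN}. The additional property we need is control of the squared loss. Our weight update combines Sherman's area-convex regularizer \cite{She2,JT} with optimistic updates \cite{RS}. Sampling and reweighting constraints is Clarkson's method \cite{Cla}; Assadi \cite{Ass} used it with $\Ot(1/\eps)$ rounds for matching. Beretta, Cohen-Addad, Jayaram and Waingarten \cite{BCJW} reduced earth mover's distance to closest pair through an implicit MWU scheme. Their dual variables are scalars, which they sort, whereas our constraints compare distances in two high-dimensional spaces. Near neighbor search was used as a separation oracle by Cherapanamjeri and Nelson \cite{CN}, and our binary codes are a variant of those in \cite{RL,Bou}.

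\paragraph{Main results.}
Our main result is Theorem~\ref{thm:main}, which solves the full smoothing problem in subquadratic time. It rests on Theorem~\ref{thm:graph}, which is nearly linear in the number of constraints. The table lists runtimes up to polylogarithmic factors. Here $\delta=\Omega(\eps^{1/3}/\log(1/\eps))$, and the bounds for graphs omit the time $O(ma)$ needed to compute edge lengths.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
Problem & \cite{ZBKM} & This paper & Theorem\\ \hline
Smoothing, all pairs, fixed $\eps$ & $an^2+bn^3$ & $n(a+b)+n^{2-\delta}$ & \ref{thm:main}\\
Smoothing, $m$ constraints & $m^{3/2}b/\eps^{5/2}$ & $mb/\eps$ & \ref{thm:graph}\\
 & & $m/\eps^3+nb/\eps^5$ & \ref{thm:input}\\
One prediction, fixed $\eps$ & $n(a+b)$ & $a+b+n^{1-\Omega(\eps)}$ & \ref{thm:query}
\end{tabular}
\end{center}

The same three smoothing bounds hold for multi-point extension (Theorem~\ref{thm:multi}). Our prediction bound requires subquadratic preprocessing. A data structure is also given in \cite{ZBKM}, with query time polylogarithmic in $n$ but exponential in $a$. Our bounds for extension and prediction depend polylogarithmically on the ratio of the largest to the smallest distance. Our bounds for smoothing do not depend on this ratio.

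\section{Formal setup}

\paragraph{Graphs and labelings.}
Let $G=([n],E)$ be a simple graph without isolated vertices, with $m$ edges of lengths $r_e>0$ and shortest path metric $d_G$. Its \emph{spread} is $\Delta=\max_e r_e/\min_e r_e$. A set $H\subseteq E$ is a \emph{$\kappa$-spanner} if the ends of each $e\in E$ are joined in $H$ by a path of length at most $\kappa r_e$. A \emph{labeling} is an element $z\in(\R^b)^n$. Its \emph{stretch} on $e=ij$ and its Lipschitz constant are
\[
s_e(z)=\|z_i-z_j\|/r_e,\qquad \Lip(z)=\max_{e\in E}s_e(z).
\]
In the \emph{all-pairs} case, we are given distinct points $x_1,\dots,x_n\in\R^a$, the graph is complete, and $r_{ij}=\|x_i-x_j\|$. Rescaling the lengths lets us take the prescribed Lipschitz constant to be $1$.

\paragraph{Kirszbraun theorem.}
Every $1$-Lipschitz map from a subset of $\R^a$ to $\R^b$ is the restriction of a $1$-Lipschitz map defined on all of $\R^a$ \cite{Kir}.

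\paragraph{Learning problem.}
In the \emph{smoothing} problem we are given a labeling $y$. Put
\[
\Phi(z)=\sum_{i=1}^n\|z_i-y_i\|^2,\qquad \Phi^*=\min\{\Phi(z):\Lip(z)\le1\}.
\]
An \emph{$\eps$-solution} is a labeling $z$ with $\Lip(z)\le1+\eps$ and $\Phi(z)\le(1+\eps)\Phi^*$. Up to a constant factor in $\eps$, this is the guarantee of \cite{ZBKM}.

In the \emph{multi-point extension} problem, labels $y_i$ are given only on a nonempty set $S\subseteq[n]$. We are promised that some labeling with Lipschitz constant at most $1$ agrees with them. An $\eps$-solution agrees with $y$ on $S$ and has $\Lip(z)\le1+\eps$. In the all-pairs case, the promise holds whenever $y$ is $1$-Lipschitz on $S$. Deleting or lengthening edges preserves the promise and does not increase $\Phi^*$.

\paragraph{Conventions.}
We count operations on real numbers, including elementary functions, rounding and sampling from standard distributions. The notation $\Ot$ hides powers of $\log(n/\eps)$, and $\Od$ hides powers of $\log(n\Delta/\eps)$. All algorithms are randomized and succeed \emph{with high probability} (w.h.p.). This means failure probability at most $(\eps/n)^C$, respectively $(\eps/(n\Delta))^C$, for any desired constant $C$. Here $n$ refers to the original instance. Subroutines use fresh randomness, so a union bound covers all calls. It suffices to produce $O(\eps)$-solutions, and we assume $\eps\le1/20$. The results that we quote are stated in Appendix~\ref{app:known}.

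\section{Learning algorithm}

\paragraph{Overview.}
Section~\ref{sec:ext} encodes violated Lipschitz constraints as close pairs of binary strings, and applies this to prediction. Section~\ref{sec:smooth} solves the smoothing problem on a graph. Section~\ref{sec:all} combines the two to handle all pairs.

\subsection{Approximate Lipschitz extension}\label{sec:ext}

\paragraph{Problem statement.}
We are given an all-pairs instance with $\Lip(y)\le1$, which we may preprocess. For a query $x^*\in\R^a$, chosen independently of our random choices, we must return $y^*$ with $\|y^*-y_i\|\le(1+\eps)\|x^*-x_i\|$ for all $i$.

\begin{theorem}\label{thm:query}
There is a data structure for this problem with query time
\[
\Od\big(\eps^{-O(1)}(a+b+n^{1-\Omega(\eps)})\big)
\]
and preprocessing time $\Od\big(\eps^{-O(1)}(n(a+b)+n^{2-\Omega(\eps)})\big)$.
\end{theorem}

\paragraph{Analysis.}
A violated constraint joins two examples whose inputs are close and whose labels are far apart. Complementing the bits that encode one of the labels turns this into a single proximity condition.

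\begin{lemma}\label{lem:code}
There is an absolute constant $\gamma_0>0$ with the following property. For $r>0$ and $\zeta\in(0,1/2)$, there are $d=O(\eps^{-2}\log(1/\zeta))$, a threshold $\tau>0$, and random maps $\mathsf{red},\mathsf{blue}:\R^a\times\R^b\to\{0,1\}^{2d}$, computable in time $O(d(a+b))$. For any fixed $(x,y)$ and $(x',y')$, with probability at least $1-\zeta$, the Hamming distance between $\mathsf{red}(x,y)$ and $\mathsf{blue}(x',y')$ is
\begin{enumerate}
\item[(i)] greater than $(1+\gamma_0\eps)\tau$, if $\|y-y'\|\le\|x-x'\|$;
\item[(ii)] at most $\tau$, if $\|y-y'\|\ge(1+\eps)\|x-x'\|$ and $r/2\le\|x-x'\|\le3r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the random bit $\beta(x)=\lfloor\langle g,x\rangle/(\pi r)+u\rfloor\bmod2$, where $g$ is a standard Gaussian vector and $u$ is uniform in $[0,1)$. Given $g$, put $s=\langle g,x-x'\rangle/(\pi r)$. Then $\beta(x)\ne\beta(x')$ with probability
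\[
\operatorname{dist}(s,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{k=1,3,5,\dots}\frac{\cos(\pi ks)}{k^2}.
\]
Averaging over $g$ gives $\Pr[\beta(x)\ne\beta(x')]=f(\|x-x'\|/r)$, where
\[
f(t)=\frac12-\frac4{\pi^2}\sum_{k=1,3,5,\dots}\frac{e^{-k^2t^2/2}}{k^2}.
\]
The function $f$ is increasing on $[0,\infty)$ and does not depend on the dimension. For $t\in[1/2,3]$, the term $k=1$ gives
\[
f((1+\eps)t)-f(t)\ge\tfrac4{\pi^2}e^{-t^2/2}(1-e^{-\eps t^2})\ge4\gamma_0\eps
\]
with an absolute constant $\gamma_0\in(0,1)$.

Let $\mathsf{red}(x,y)$ consist of $d$ independent bits of this kind for $x$, followed by $d$ independent bits for $y$. Let $\mathsf{blue}(x,y)$ be the same string with its last $d$ bits complemented. The Hamming distance in question is a sum of $2d$ independent indicators, with mean
\[
d\big(1+f(\|x-x'\|/r)-f(\|y-y'\|/r)\big).
\]
This is at least $d$ in case (i) and at most $(1-4\gamma_0\eps)d$ in case (ii). By Hoeffding's inequality, the deviation from the mean is less than $\gamma_0\eps d$ with probability at least $1-\zeta$. Take $\tau=(1-3\gamma_0\eps)d$.
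\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Scale the inputs and labels so that all $r_{ij}$ lie in $[1,\Delta]$. For each $t\le16/\eps^2+1$ and each power of two $r\in[\eps/16,3\Delta]$, draw independent maps from Lemma~\ref{lem:code}. Store the strings $\mathsf{red}(x_i,y_i/(1+\eps))$ in the Hamming structure of Theorem~\ref{thm:lsh}, with $\gamma=\gamma_0\eps$. Also store the $x_i$ in the Euclidean structure of that theorem.

Given $x^*$, write $d_i=\|x^*-x_i\|$. Find a $4$-approximate nearest neighbor $x^\circ$, with label $y^\circ$ and distance $d^\circ$. If $d^\circ\le\eps/2$, then every other point has $d_i\ge1/2$, so $\|y^\circ-y_i\|\le d_i+d^\circ\le(1+\eps)d_i$. If $d^\circ\ge2\Delta$, then $\|y^\circ-y_i\|\le\Delta\le d_i$. In both cases return $y^\circ$.

Otherwise all $d_i$ lie in $[\eps/8,3\Delta]$. Start from $u=y^\circ$. In step $t$, query the $t$-th structure at each scale with $\mathsf{blue}(x^*,u/(1+\eps))$. These structures are independent of the current $u$, so their guarantees and Lemma~\ref{lem:code} apply w.h.p. If none returns a point, then (ii) gives $\|u-y_i\|\le(1+\eps)^2d_i$ for all $i$, and we return $u$. If one returns $i$, then (i) gives $\|u-y_i\|>(1+\eps)d_i$, and we project $u$ onto $\Ball(y_i,d_i)$.

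By Kirszbraun's theorem, these balls have a common point $u^*$. Initially $\|u-u^*\|\le d^\circ$. Each projection moves $u$ by more than $\eps d^\circ/4$, and hence lowers $\|u-u^*\|^2$ by more than $(\eps d^\circ/4)^2$. There are thus at most $16/\eps^2$ projections. The time bounds follow from Lemma~\ref{lem:code} and Theorem~\ref{thm:lsh}.
\end{proof}

\paragraph{Multi-point Lipschitz extension.}
Answers to separate queries need not satisfy the Lipschitz constraints among themselves. The next theorem enforces those constraints as well. We prove it together with the corresponding results for smoothing.

\begin{theorem}\label{thm:multi}
Theorems~\ref{thm:graph}, \ref{thm:input} and~\ref{thm:main} also hold for multi-point extension, with $\Od$ in place of $\Ot$.
\end{theorem}

\subsection{Smoothing}\label{sec:smooth}

\paragraph{Problem statement.}
We now seek an $\eps$-solution on a graph whose edge lengths are given. To treat smoothing and extension together, put $S=[n]$ in the case of smoothing. Write $\|z\|_S^2=\sum_{i\in S}\|z_i\|^2$, and let $\bar z$ be the constant labeling equal to the mean of $z$ over $S$.

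\paragraph{Multiscale coordinates.}
We represent a labeling by coefficients $c=(c_\alpha)_{\alpha\in I}$, with $c_\alpha\in\R^b$. Scalar matrices act on such families in the usual way, so that $(Pc)_i=\sum_\alpha P_{i\alpha}c_\alpha$. For weights $\sigma_\alpha\ge0$, put $\|c\|_\sigma^2=\sum_\alpha\sigma_\alpha\|c_\alpha\|^2$.

\begin{lemma}\label{lem:frame}
Let $G$ be connected. In time $\Od(m)$ we can construct a set $I$, matrices $P\in\R^{n\times I}$ and $Q\in\R^{I\times n}$, weights $\sigma_\alpha\ge0$ and a number $1\le\rho=\Od(1)$ such that w.h.p., for all $z$ and $c$:
\begin{enumerate}
\item[(a)] $z=\bar z+PQz$;
\item[(b)] $\|(Qz)_\alpha\|\le\Lip(z)$ for every $\alpha$;
\item[(c)] $\sum_\alpha|P_{i\alpha}-P_{j\alpha}|\le\rho\,r_{ij}$ for every $ij\in E$;
\item[(d)] $\|Pc\|_S\le\|c\|_\sigma$ and $\|Qz\|_\sigma\le\rho\|z\|_S$.
\end{enumerate}
The matrix $P$ has $\Od(1)$ nonzero entries per row and no zero column. The matrix $Q$ is implicit, and $Qz$ can be computed in time $\Od(nb)$.
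\end{lemma}

\begin{proof}
Scale so that $\min_er_e=1$. Let $K=\lceil\log_2(n\Delta)\rceil$, and let $\ell=\Theta(\log(n\Delta/\eps))$ be a sufficiently large integer. For $k=0,\dots,K$ we construct nonnegative functions $(\varphi_C)_{C\in\mathcal C_k}$ on $[n]$ that sum to $1$. Each vertex will lie in at most $\ell$ supports, each support will have $d_G$-diameter at most $\ell2^k$, and
\begin{equation}\label{eq:pou}
\sum_{C\in\mathcal C_k}|\varphi_C(i)-\varphi_C(j)|\le4\ell\,2^{-k}d_G(i,j).
\end{equation}
For $k=0$ take the indicators of the vertices. For $k=K$ take the constant function $1$.

For $0<k<K$, draw independent exponential variables $\xi_u$ with mean $2^k$. Assign each vertex $i$ to the center $u$ that maximizes $\xi_u-d_G(u,i)$, as in \cite{MPX}. W.h.p.\ all $\xi_u\le\ell2^{k-1}$. Since $d_G(u,i)\le\xi_u$ for the chosen center, clusters then have diameter at most $\ell2^k$. Condition on the center of $i$ and on the variables of all other vertices. By memorylessness, this center wins by more than $2\cdot2^k$ with probability at least $e^{-2}$. In that event, the ball of radius $2^k$ around $i$ lies in one cluster.

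Let $\mathcal C_k$ be the multiset of clusters of $\ell$ independent partitions of this kind, and set
\[
\psi_C(i)=\min\{1,\,2^{-k}d_G(i,[n]\setminus C)\},\qquad
\varphi_C=\psi_C\Big/\sum_{C'\in\mathcal C_k}\psi_{C'},
\]
where $d_G(i,\emptyset)=\infty$. W.h.p.\ the denominator is at least $1$ at every vertex. Each $\psi_C$ is $2^{-k}$-Lipschitz, and at most $2\ell$ of them are nonzero at $i$ or $j$. Normalizing two vectors of $\ell_1$ norm at least $1$ at most doubles their $\ell_1$ distance. This proves \eqref{eq:pou}. Each partition takes one run of Dijkstra's algorithm. Its functions $\psi_C$ take one more, started from the cut edges.

For $0\le k<K$, the indices of level $k$ are the pairs $\alpha=(C,C')\in\mathcal C_k\times\mathcal C_{k+1}$ for which $\varphi_\alpha:=\varphi_C\varphi_{C'}$ is not identically zero. Let $z_C$ be the average of $(z_i)_{i\in S}$ with weights $\varphi_C(i)$. If these weights all vanish, let $z_C$ be the value of $z$ at a fixed vertex in the support of $\varphi_C$. With $R_\alpha=3\ell2^k$, define
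\[
P_{i\alpha}=R_\alpha\varphi_\alpha(i),\qquad
(Qz)_\alpha=\frac{z_C-z_{C'}}{R_\alpha},\qquad
\sigma_\alpha=KR_\alpha^2\sum_{i\in S}\varphi_\alpha(i),\qquad \rho=18K\ell^2.
\]
Each row of $P$ has at most $K\ell^2$ nonzero entries. To apply $Q$, compute each $z_C$ once.

Level $k$ contributes $\sum_{C\in\mathcal C_k}\varphi_Cz_C-\sum_{C'\in\mathcal C_{k+1}}\varphi_{C'}z_{C'}$ to $PQz$. These terms telescope to $z-\bar z$, proving (a). The two supports in an index intersect, so their union has diameter at most $R_\alpha$, proving (b). By \eqref{eq:pou} at levels $k$ and $k+1$, the sum of $|\varphi_\alpha(i)-\varphi_\alpha(j)|$ over level $k$ is at most $6\ell2^{-k}d_G(i,j)$. Multiplying by $R_\alpha$ and summing over levels proves (c).

The first inequality in (d) is Cauchy--Schwarz, since $\sum_\alpha\varphi_\alpha(i)=K$. For the second, Jensen's inequality gives $\sum_{C\in\mathcal C_k}\sum_{i\in S}\varphi_C(i)\|z_C\|^2\le\|z\|_S^2$ for every $k$. Together with $\|z_C-z_{C'}\|^2\le2\|z_C\|^2+2\|z_{C'}\|^2$, this yields $\|Qz\|_\sigma^2\le4K^2\|z\|_S^2$.
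\end{proof}

\paragraph{The weight update.}
In these coordinates our task takes the following form.

\begin{problem}\label{prob:box}
Let $B=\prod_\alpha B_\alpha$, where each $B_\alpha$ is the unit ball of $\R^b$ or a single point of that ball. Let $A\in\R^{E\times I}$ have rows of $\ell_1$ norm at most $\rho$, where $\rho\ge1$. Assume $\sigma_\alpha>0$ whenever column $\alpha$ of $A$ vanishes. Let $F$ be convex and differentiable, with
\[
F(c+u)\le F(c)+\langle\nabla F(c),u\rangle+\|u\|_\sigma^2\quad\text{for all }c,u.
\]
Minimize $F(c)$ over $c\in B$, subject to $h_e(c):=\|(Ac)_e\|^2-1\le0$ for all $e\in E$.
\end{problem}

Algorithm~\ref{alg:wu} maintains edge weights $w^t_e$. Its step size at a coefficient depends on the weights of the edges that this coefficient affects. It uses the notation
\[
q_e(c)=4\rho\sum_\alpha|A_{e\alpha}|\,\|c_\alpha\|^2,\qquad p_e=h_e-q_e,\qquad
D^t_\alpha=\sigma_\alpha+4\rho\sum_ew_e^t|A_{e\alpha}|>0.
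\]

\begin{algorithm}[ht]
\caption{\WU}\label{alg:wu}
\begin{algorithmic}[1]
\Require an instance of Problem~\ref{prob:box}, $c^0\in B$, $\mu>0$, and an integer $T\ge1$
\State $\eta=1/(400\rho^2)$, \ $c^{-1}=c^0$, \ $w_e^0=\eta\mu/(2m)$ for all $e$
\For{$t=1$ to $T$}
\State $w_e^t=w_e^{t-1}\exp\big(\eta\,[h_e(c^{t-1})+p_e(c^{t-1})-p_e(c^{t-2})]\big)$ for all $e$
\State $g^t=\nabla F(c^{t-1})+\sum_ew_e^t\nabla h_e(c^{t-1})$
\State $c^t_\alpha=$ the projection of $(D_\alpha^{t-1}c_\alpha^{t-1}-g_\alpha^t/2)/D_\alpha^t$ onto $B_\alpha$, for all $\alpha$
\EndFor
\State \textbf{return} $\hat c=\frac1T\sum_{t=1}^Tc^t$
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.}
One inequality controls both the objective and the constraints. We prove it in Appendix~\ref{app:mwu}.

\begin{lemma}\label{lem:mwu}
For every feasible point $c^*$ of Problem~\ref{prob:box}, the output of \WU\ satisfies
\[
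T\big(F(\hat c)-F(c^*)\big)+\frac{\mu}{4m}\sum_{e\in E}\exp\big(\eta T\,h_e(\hat c)\big)\le\|c^0-c^*\|_\sigma^2+\mu .
\]
\end{lemma}

\begin{lemma}\label{lem:spread}
Let $G$ be connected.
\begin{enumerate}
\item[(i)] Given $\mu>0$ and $\Lambda\ge2$ with $\Phi^*\le\Lambda\mu$, we can find $z$ with $\Lip(z)\le1+\eps$ and $\Phi(z)\le(1+\eps)\Phi^*+\eps\mu$ in time $\Od(mb\,\eps^{-1}\log\Lambda)$.
\item[(ii)] An $\eps$-solution of multi-point extension can be found in time $\Od(mb/\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:frame}, orient the edges arbitrarily, and put
\[
z(c)=\bar y+Pc,\qquad F(c)=\|z(c)-y\|_S^2,\qquad A_{ij,\alpha}=(P_{i\alpha}-P_{j\alpha})/r_{ij}.
\]
Then $h_e(c)=s_e(z(c))^2-1$. Properties (c) and (d) give the required bounds on $A$ and $F$. If column $\alpha$ of $A$ vanishes, then that column of $P$ is a nonzero constant, so $\sigma_\alpha>0$ by (d).

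In case (i), let $z^*$ be an optimal labeling, and let every $B_\alpha$ be the unit ball. The constraints are translation invariant, so $\overline{z^*}=\bar y$.

In case (ii), let $z^*$ be the promised extension. Set $y_i=0$ outside $S$, and put $\Phi^*=0$, $\mu=1$, $\Lambda=2$. By (d), $(Qy)_\alpha=(Qz^*)_\alpha$ whenever $\sigma_\alpha>0$. For these $\alpha$ let $B_\alpha=\{(Qy)_\alpha\}$, and for the others let $B_\alpha$ be the unit ball. By (a) and (d), $z(c)$ agrees with $y$ on $S$ for every $c\in B$.

In both cases, (a) and (b) show that $c^*=Qz^*$ is feasible and $F(c^*)=\Phi^*$. Let $c^0$ be the projection of $Qy$ onto $B$. This projection acts on each coefficient separately, so
\[
\|c^0-c^*\|_\sigma^2\le\|Q(y-z^*)\|_\sigma^2\le\rho^2\Phi^*.
\]
For $T\ge\rho^2/\eps$, Lemma~\ref{lem:mwu} gives $F(\hat c)\le(1+\eps)\Phi^*+\eps\mu$. Since $F\ge0$, it also gives
\[
\exp(\eta T h_e(\hat c))\le4m\big((T+\rho^2)\Lambda+1\big)\le12mT\Lambda .
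\]
Thus $h_e(\hat c)\le\eps$ for a suitable $T=\Theta(\rho^2\eps^{-1}\log(m\rho\Lambda/\eps))$, and we return $z(\hat c)$. The matrices $P$ and $A$ have $\Od(m)$ nonzero entries, so an iteration takes time $\Od(mb)$.
\end{proof}

To remove the dependence on the spread, we use the following operation.

\begin{lemma}[Collapsing]\label{lem:collapse}
Given $z$ and $E_0\subseteq E$, in time $\Ot(mb)$ we can find $z'$ such that $z'_i=z'_j$ for all $ij\in E_0$, no distance between two labels increases, and each label moves by at most $\sum_{ij\in E_0}\|z_i-z_j\|$.
\end{lemma}

\begin{proof}
For each coordinate $k\in[b]$, let $U_k$ be the union of the intervals with endpoints $z_{ik},z_{jk}$ over $ij\in E_0$. Apply the map $t\mapsto t-|U_k\cap(-\infty,t]|$ to this coordinate; it can be computed by sorting. The map is $1$-Lipschitz and constant on each of the intervals. It moves a point by at most $\sum_{ij\in E_0}|z_{ik}-z_{jk}|$. The triangle inequality in $\R^b$ gives the displacement bound.
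\end{proof}

\begin{theorem}\label{thm:graph}
On any graph with given edge lengths, an $\eps$-solution of the smoothing problem can be found w.h.p.\ in time $\Ot(mb/\eps)$.
\end{theorem}

\begin{proof}
Let $v=\max_{ij\in E}(\|y_i-y_j\|-r_{ij})$. If $v\le0$, return $y$. Otherwise the maximizing edge shows that $\Phi^*\ge v^2/2$. Put
\[
r_-=\eps v/(nm),\qquad r_+=7nmv/\eps^2 .
\]
Form $G'$ by deleting the edges longer than $r_+$ and giving each remaining edge the length $(1+\eps)\max\{r_e,r_-\}$. The spread of $G'$ is polynomial in $n/\eps$, and its optimal value $\Phi'$ is at most $\Phi^*$.

To bound $\Phi'$ in terms of $v$, collapse in $y$ all edges with $r_e\le v/\eps$. Each label moves by at most $2mv/\eps$. All other edges have $s_e(y)\le1+\eps$, so the result is feasible for $G'$. Hence $\Phi'\le4nm^2v^2/\eps^2$.

Apply Lemma~\ref{lem:spread}(i) to each component of $G'$, with $\mu=v^2/n$ and $\Lambda=4n^2m^2/\eps^2$. Isolated vertices keep their labels. In time $\Ot(mb/\eps)$ we obtain $z$ with
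\[
\Phi(z)\le(1+\eps)\Phi'+\eps v^2\le\min\{(1+3\eps)\Phi^*,\ 9nm^2v^2/\eps^2\}.
\]
In particular, $\|z_i-y_i\|\le3nmv/\eps$ for all $i$. A deleted edge therefore has
\[
\|z_i-z_j\|\le r_{ij}+v+6nmv/\eps\le(1+\eps)r_{ij}.
\]
An edge with $r_-\le r_e\le r_+$ has stretch at most $(1+\eps)^2$.

Finally, collapse in $z$ the edges shorter than $r_-$. Each has $\|z_i-z_j\|\le2r_-$, so every label moves by at most $2\eps v/n$. Thus $\sqrt{\Phi}$ grows by at most $2\eps v\le3\eps\sqrt{\Phi^*}$, and the result is an $O(\eps)$-solution.
\end{proof}

\subsection{Smoothing with all pairwise constraints}\label{sec:all}

\paragraph{Problem statement.}
In the all-pairs case, Theorem~\ref{thm:graph} gives the runtime $\Ot(n^2(a+b/\eps))$. To go below $n^2$, we reduce smoothing to the following problem.

\begin{problem}[$\CP(\gamma)$]
Given at most $N$ red and $N$ blue strings in $\{0,1\}^d$ and a threshold $\tau>0$, answer yes if some red--blue pair has Hamming distance at most $\tau$, and no if all such distances exceed $(1+\gamma)\tau$. The error probability may be $1/3$.
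\end{problem}

\paragraph{Sampling constraints.}
A labeling that satisfies a sample of the constraints nearly satisfies most of them. The sample size needed for this does not depend on $b$.

\begin{lemma}\label{lem:sample}
Let $\mathcal D$ be a distribution on $E$ and let $\theta\in(0,1)$. For a suitable $M=\Ot(n/(\eps^2\theta))$, draw $M$ independent edges from $\mathcal D$. W.h.p., every labeling $z$ with stretch at most $1+\eps$ on these edges satisfies $\mathcal D\{e:s_e(z)>1+3\eps\}\le\theta$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:jl}, there is $k=O(\eps^{-2}\log n)$ such that every $z$ has a counterpart $z'\in(\R^k)^n$ with
\begin{equation}\label{eq:jl}
s_e(z)/(1+\eps)\le s_e(z')\le s_e(z)\quad\text{for all }e.
\end{equation}
The set $X(z')=\{e:s_e(z')>1+\eps\}$ is determined by the signs of $m$ quadratic polynomials in $nk$ variables. By Theorem~\ref{thm:warren}, there are at most $(Cm)^{nk}$ such sets. The sample therefore meets every one of measure greater than $\theta$, except with probability $(Cm)^{nk}e^{-\theta M}$. If $z$ is as in the statement, then $X(z')$ avoids the sample and contains $\{e:s_e(z)>1+3\eps\}$.
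\end{proof}

Fix $\lambda\ge2$ and a set $E^*\subseteq E$. Algorithm~\ref{alg:sr} uses an oracle for the next problem.

\begin{problem}[Violation oracle]\label{prob:oracle}
Given $z$ with at most $3m/\lambda$ edges of stretch greater than $1+3\eps$, list a set $X$ such that
\[
\{e\in E^*:s_e(z)>1+6\eps\}\subseteq X\subseteq\{e\in E:s_e(z)>1+3\eps\}.
\]
\end{problem}

\begin{algorithm}[ht]
\caption{\SR}\label{alg:sr}
\begin{algorithmic}[1]
\Require a smoothing or extension instance, a $\kappa$-spanner $H$, and $\lambda\ge2$
\State $T=\lceil\kappa\log_2(3m)/\eps\rceil$, \ $\theta=1/(\lambda T)$, \ $w_e=1$ for all $e\in E$
\For{$t=1$ to $T$}
\State draw a sample $E_t$ as in Lemma~\ref{lem:sample}, with probabilities proportional to $w$
\State compute an $\eps$-solution $z^t$ on the subgraph $H\cup E_t$
\State call the violation oracle on $z^t$, and multiply the weight of each listed edge by $\lambda$
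\EndFor
\State \textbf{return} $\hat z=\frac1T\sum_{t=1}^Tz^t$
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.}
The weights limit how often an edge is violated, and the spanner limits the size of each violation.

\begin{lemma}\label{lem:sr}
W.h.p., every oracle call in \SR\ satisfies the promise of Problem~\ref{prob:oracle}, and $s_e(\hat z)\le1+8\eps$ for all $e\in E^*$. For smoothing, $\Phi(\hat z)\le(1+\eps)\Phi^*$. For extension, $\hat z$ agrees with $y$ on $S$. Each sample has $\Ot(n\lambda\kappa/\eps^3)$ edges.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sample}, the edges with $s_e(z^t)>1+3\eps$ carry at most a $\theta$ fraction of the current weight. The total weight thus grows by a factor of at most $1+1/T$ per round, and never exceeds $3m$. All weights are at least $1$, so there are at most $3m\theta\le3m/\lambda$ such edges, as promised.

No weight exceeds $3m$, so an edge is listed at most $\log_2(3m)$ times. In those rounds its stretch is at most $(1+\eps)\kappa\le2\kappa$, because $H$ is a $\kappa$-spanner. In all other rounds, an edge of $E^*$ has stretch at most $1+6\eps$. By convexity,
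\[
s_e(\hat z)\le1+6\eps+2\kappa\log_2(3m)/T\le1+8\eps\qquad(e\in E^*).
\]
Each $z^t$ is an $\eps$-solution of a relaxation. Hence $\Phi(z^t)\le(1+\eps)\Phi^*$ for smoothing, and $z^t=y$ on $S$ for extension. Both properties pass to the average.
\end{proof}

The simplest oracle uses a \emph{direct test}. Compute $z'$ satisfying \eqref{eq:jl} by a fresh Gaussian projection, in time $\Ot(nb/\eps^2)$. Then list an edge if $s_e(z')>1+3\eps$, at a cost of $\Ot(\eps^{-2})$ per edge tested. Every listed edge has $s_e(z)>1+3\eps$, and every tested edge with $s_e(z)>1+6\eps$ is listed. This already separates $m$ from $b$ in the runtime.

\begin{theorem}\label{thm:input}
On any graph with given edge lengths, an $\eps$-solution of the smoothing problem can be found w.h.p.\ in time $\Ot(m/\eps^3+nb/\eps^5)$.
\end{theorem}

\begin{proof}
Run \SR\ with $E^*=E$, $\lambda=2$ and the spanner of Theorem~\ref{thm:spanner}. There are $\Ot(1/\eps)$ rounds. Each applies Theorem~\ref{thm:graph} to $\Ot(n/\eps^3)$ edges, and the direct test to all $m$ edges.
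\end{proof}

In the all-pairs case, Lemma~\ref{lem:code} lets us skip most direct tests. The following lemma is proved in Appendix~\ref{app:oracle}.

\begin{lemma}\label{lem:oracle}
Fix $\eps$ and $\phi\in(0,1]$, and suppose that $\CP(\gamma_0\eps)$ can be solved in time $O(N^{2-\phi}(d\log N)^{O(1)})$. Consider an all-pairs instance with $a=\Ot(1)$. In time $\Ot(n)$ we can construct, w.h.p., an $\Ot(1)$-spanner $H$ with $\Ot(n)$ edges and an implicit $(1+2\eps)$-spanner $E^*$. For this $E^*$ and $\lambda=n^{3/4}$, Problem~\ref{prob:oracle} can be solved w.h.p.\ in time $\Ot(nb+n^{2-\phi/4})$.
\end{lemma}

\begin{theorem}[Main theorem]\label{thm:main}
For every fixed $\eps$, an $\eps$-solution of the all-pairs smoothing problem can be found w.h.p.\ in time
\[
\Ot\Big(n(a+b)+n^{2-\Omega(\eps^{1/3}/\log(1/\eps))}\Big).
\]
More generally, there is an absolute constant $\gamma_1>0$ such that an algorithm for $\CP(\gamma_1\eps)$ with runtime $O(N^{2-\phi}(d\log N)^{O(1)})$, where $0<\phi\le1$, gives the runtime $\Ot(n(a+b)+n^{2-\phi/4})$.
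\end{theorem}

\begin{proof}
By Theorem~\ref{thm:acw}, it suffices to prove the second statement. We find an $O(\eps)$-solution using $\CP(\gamma_0\eps)$; rescaling $\eps$ then determines $\gamma_1$. We may assume $n\ge3$.

First project the points $x_i$ to dimension $\Ot(1)$ by Theorem~\ref{thm:jl}, in time $\Ot(na)$. All lengths grow by factors in $[1,1+\eps]$. Hence an $O(\eps)$-solution of the new instance is an $O(\eps)$-solution of the original one, and any length can now be computed in time $\Ot(1)$.

Run \SR\ with $H$, $E^*$, $\lambda$ and the oracle of Lemma~\ref{lem:oracle}. By Lemma~\ref{lem:sr}, the output satisfies
\[
\Lip(\hat z)\le(1+8\eps)(1+2\eps),\qquad \Phi(\hat z)\le(1+\eps)\Phi^*.
\]

There are $T=\Ot(1)$ rounds. We store only the weights that exceed $1$, of which there are at most $3mT/\lambda=\Ot(n^{5/4})$. To sample an edge, use a mixture of the uniform distribution on pairs, with mass $m$, and the stored edges, with masses $w_e-1$. Each sample has $\Ot(n^{7/4})$ edges, so Theorem~\ref{thm:input} computes $z^t$ in time $\Ot(n^{7/4}+nb)$. Since $\phi\le1$, this is within the time bound for the oracle call.
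\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Apply Lemma~\ref{lem:spread}(ii) to each component that meets $S$, and label the other components by $0$. This gives the analogue of Theorem~\ref{thm:graph}. Lemma~\ref{lem:sr} covers extension, so the proofs of Theorems~\ref{thm:input} and~\ref{thm:main} apply with this solver. Every instance they create satisfies the extension promise and has spread at most $2\Delta$.
\end{proof}

Conversely, every smoothing algorithm is a closest pair algorithm.

\begin{proposition}\label{prop:converse}
$\CP(3\eps)$ reduces in time $\Ot(Nd)$ to finding an $\eps$-solution of one all-pairs smoothing instance with $n\le2N$, $a=d$ and $b=1$.
\end{proposition}

\begin{proof}
Remove duplicates within each color, and answer yes if a string has both colors. Otherwise divide the strings, viewed as vectors, by $\sqrt{(1+3\eps)\tau}$. Label red points by $0$ and blue points by $1$. In a no instance, $\Lip(y)\le1$, so $\Phi^*=0$ and $y$ is the only $\eps$-solution. In a yes instance, $\Lip(y)\ge\sqrt{1+3\eps}>1+\eps$, so $y$ is not an $\eps$-solution.
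\end{proof}

\section{Discussion and Conclusions}

Theorem~\ref{thm:main} and Proposition~\ref{prop:converse} tie the complexity of smoothing to that of approximate closest pair. The best savings over the exponent $2$ for the two problems agree up to a factor of $4$ and a constant rescaling of $\eps$. Any faster closest pair algorithm thus speeds up training. For example, if the Orthogonal Vectors conjecture in logarithmic dimension fails, the equivalence of Chen and Williams \cite{CW} makes $\phi$ independent of $\eps$. Refutations of several fine-grained hypotheses were announced in October 2026 (see the account in \cite{Chu}); none of our results depends on them.

Our contribution is asymptotic. The logarithmic factors are large, and we report no experiments. We leave open whether the factor $1/\eps$ in Theorem~\ref{thm:graph} can be reduced, and whether the dependence on the spread can be removed from Theorems~\ref{thm:query} and~\ref{thm:multi}.

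\appendix

\section{Quoted results}\label{app:known}

\begin{theorem}[Johnson--Lindenstrauss \cite{JL}; Gaussian form in \cite{HIM}]\label{thm:jl}
Given $n$ points in a Euclidean space, a suitably scaled Gaussian projection to dimension $O(\eps^{-2}\log(n/\zeta))$ multiplies all pairwise distances by factors in $[1,1+\eps]$, with probability at least $1-\zeta$.
\end{theorem}

\begin{theorem}[Warren \cite{War}; Pollack--Roy \cite{PR}]\label{thm:warren}
Any $m$ real polynomials of degree at most $2$ in $k$ variables realize at most $(Cm)^k$ sign vectors in $\{-,0,+\}^m$, where $C$ is an absolute constant.
\end{theorem}

\begin{theorem}[Baswana--Sen \cite{BS}; Roditty--Thorup--Zwick \cite{RTZ}]\label{thm:spanner}
In a graph with positive edge lengths, an $O(\log n)$-spanner with $\Ot(n)$ edges can be computed in time $\Ot(m)$.
\end{theorem}

\begin{theorem}[Har-Peled--Indyk--Motwani \cite{HIM}]\label{thm:lsh}
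Given $\tau,\gamma>0$ and $n$ strings in $\{0,1\}^d$, one can build in time $\Ot(dn^{1+1/(1+\gamma)})$ a structure with query time $\Ot(dn^{1/(1+\gamma)})$. It returns either nothing or a stored string within distance $(1+\gamma)\tau$ of the query. For each fixed query within distance $\tau$ of a stored string, it returns a string w.h.p.

For $n$ points in $\R^a$, a $4$-approximate Euclidean nearest neighbor of a fixed query can be found w.h.p.\ in time $\Ot(a+\sqrt n)$, after preprocessing in time $\Ot(na+n^{3/2})$. (These two bounds include an initial application of Theorem~\ref{thm:jl} with constant distortion.)
\end{theorem}

\begin{theorem}[Alman--Chan--Williams {\cite[Theorem 1.5]{ACW}}]\label{thm:acw}
For fixed $\gamma\in(0,1/2)$, given $N$ red and $N$ blue strings in $\{0,1\}^d$, a $(1+\gamma)$-approximate nearest blue neighbor of every red string can be found in randomized time
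$\big(dN+N^{2-\Omega(\gamma^{1/3}/\log(1/\gamma))}\big)(\log N)^{O(1)}$.
In particular, $\CP(\gamma)$ can be solved in this time.
\end{theorem}

\section{Analysis of the weight update}\label{app:mwu}

\begin{proof}[Proof of Lemma~\ref{lem:mwu}]
Write $h_e^t=h_e(c^t)$, and similarly $p_e^t$ and $q_e^t$. For any sequence, write $\delta u^t=u^t-u^{t-1}$. Put $\nu_e^t=q_e(\delta c^t)/4$ and $\omega=\eta\mu/(2m)$. Note that $\nu_e^0=\delta p_e^0=0$.

\emph{Basic bounds.} By Cauchy--Schwarz, every $c$ satisfies
\begin{equation}\label{eq:cs}
\|(Ac)_e\|^2\le\Big(\sum_\alpha|A_{e\alpha}|\,\|c_\alpha\|\Big)^2\le q_e(c)/4.
\end{equation}
On $B$ we therefore have
\[
0\le q_e\le4\rho^2,\qquad 0\le h_e+1\le\rho^2,\qquad -4\rho^2\le p_e+1\le0.
\]
In particular $|\delta p_e^t|\le4\rho^2$. The exponent in the weight update is at most $5\eta\rho^2=1/80$, so $w_e^t\le2w_e^{t-1}$. Factoring differences of squares and applying \eqref{eq:cs} to $\delta c^t$ gives
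\begin{equation}\label{eq:move}
|\delta h_e^t|\le2\rho\sqrt{\nu_e^t},\qquad|\delta q_e^t|\le8\rho\sqrt{\nu_e^t},\qquad|\delta p_e^t|\le10\rho\sqrt{\nu_e^t}.
\end{equation}

\emph{The coefficient step.} Define
\begin{align*}
\|c\|_t^2&=\sum_\alpha D_\alpha^t\|c_\alpha\|^2=\|c\|_\sigma^2+\sum_ew_e^tq_e(c),\\
U_t&=\|c^t-c^*\|_t^2-\sum_ew_e^tq_e(c^*)=\|c^t\|_t^2-2\langle D^tc^t,c^*\rangle+\|c^*\|_\sigma^2 .
\end{align*}
The optimality condition for the projection is
\[
\langle g^t+2D^tc^t-2D^{t-1}c^{t-1},\,c^t-c^*\rangle\le0.
\]
Substituting $2\langle D^{t-1}c^{t-1},c^t\rangle=\|c^{t-1}\|_{t-1}^2+\|c^t\|_{t-1}^2-\|\delta c^t\|_{t-1}^2$, we get
\begin{equation}\label{eq:prox}
\langle g^t,c^t-c^*\rangle\le U_{t-1}-U_t-\sum_e\delta w_e^t\,q_e^t-\|\delta c^t\|_\sigma^2-4\sum_ew_e^{t-1}\nu_e^t .
\end{equation}
The function $F+\sum_ew_e^th_e$ is convex, has gradient $g^t$ at $c^{t-1}$, and is at most $F(c^*)$ at $c^*$. The assumption on $F$ and \eqref{eq:cs} thus give
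\[
F(c^t)+\sum_ew_e^th_e^t-F(c^*)\le\langle g^t,c^t-c^*\rangle+\|\delta c^t\|_\sigma^2+\sum_ew_e^t\nu_e^t .
\]
Combining this with \eqref{eq:prox} and $w_e^t\le2w_e^{t-1}$ yields
\begin{equation}\label{eq:primal}
F(c^t)-F(c^*)+\sum_e\big(w_e^th_e^t+\delta w_e^t\,q_e^t\big)\le U_{t-1}-U_t-2\sum_ew_e^{t-1}\nu_e^t .
\end{equation}

\emph{The weight step.} Fix an edge and omit its subscript. For $0<v\le2u$, Taylor's theorem gives $v\ln(v/u)\ge v-u+(v-u)^2/(4u)$. With $u=w^{t-1}$ and $v=w^t$, this reads
\[
w^t(h^{t-1}+\delta p^{t-1})\ge\frac{\delta w^t}\eta+\frac{(\delta w^t)^2}{4\eta w^{t-1}}.
\]
Since $\delta p^t=\delta h^t-\delta q^t$, we also have the identity
\begin{align*}
w^th^t+\delta w^tq^t={}&w^t(h^{t-1}+\delta p^{t-1})+\delta w^t(\delta q^t-\delta p^{t-1})\\
&+w^t(q^t+\delta p^t)-w^{t-1}(q^{t-1}+\delta p^{t-1}).
\end{align*}
Put $M^t=w^t(1/\eta+q^t+\delta p^t)$. Combine the last two displays, complete the square in $\delta w^t$, and apply \eqref{eq:move}:
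\begin{align}
w^th^t+\delta w^tq^t&\ge M^t-M^{t-1}-\eta w^{t-1}(\delta q^t-\delta p^{t-1})^2\notag\\
&\ge M^t-M^{t-1}-\tfrac12w^{t-1}(\nu^t+\nu^{t-1}).\label{eq:dual}
\end{align}

\emph{Summation.} Since $\nu^0=0$ and $w^t\le2w^{t-1}$, the subtracted error terms in \eqref{eq:dual} sum over $t=1,\dots,T$ to at most $\frac32\sum_{t=1}^Tw^{t-1}\nu^t$. They are absorbed by the last term of \eqref{eq:primal}. By convexity of $F$,
\[
T\big(F(\hat c)-F(c^*)\big)+\sum_eM_e^T+U_T\le\sum_eM_e^0+U_0 .
\]
The basic bounds give $M_e^T\ge396\rho^2w_e^T$, $U_T\ge-4\rho^2\sum_ew_e^T$, $M_e^0\le404\rho^2\omega$ and $U_0\le\|c^0-c^*\|_\sigma^2+16\rho^2m\omega$. Hence
\[
T\big(F(\hat c)-F(c^*)\big)+392\rho^2\sum_ew_e^T\le\|c^0-c^*\|_\sigma^2+420\rho^2m\omega .
\]
Finally, by convexity of $h_e$,
\[
\ln\frac{w_e^T}{\omega}=\eta\Big(\sum_{t=0}^{T-1}h_e^t+p_e^{T-1}-p_e^0\Big)\ge\eta\sum_{t=1}^Th_e^t-5\eta\rho^2\ge\eta T\,h_e(\hat c)-\frac1{80}.
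\]
The lemma follows, because $392e^{-1/80}\ge200$ and $\rho^2\omega=\mu/(800m)$.
\end{proof}

\section{The violation oracle}\label{app:oracle}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
\emph{Scales.} Let $g\in\R^a$ be a standard Gaussian vector, and let $\Gamma$ be a sufficiently large power of $n/\eps$. W.h.p., all pairs satisfy $r_{ij}/\Gamma\le|\langle g,x_i-x_j\rangle|\le\Gamma r_{ij}$. Number the points in increasing order of $\langle g,x_i\rangle$, and let $\Pi$ be the path $1,2,\dots,n$. Every edge of $\Pi$ between $i$ and $j$ then has length at most $\Gamma^2r_{ij}$.

For each $r\in\{2^k:k\in\mathbb Z\}$, let $V_r$ consist of the endpoints of those edges of $\Pi$ whose lengths lie in $[\eps r/n,\,2\Gamma^2r]$. Each point belongs to $\Ot(1)$ of these sets, and we list only the nonempty ones. Define
\[
E^*=\bigcup_r\{ij:\ i,j\in V_r,\ r/2\le r_{ij}\le3r\}.
\]
This set contains $\Pi$.

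Given $i<j$, choose $r$ with $r\le r_{ij}<2r$. Some edge of $\Pi$ between $i$ and $j$ has length at least $\eps r/n$. Let $i'$ be the left end of the first such edge and $j'$ the right end of the last. Then $i',j'\in V_r$, and the subpaths from $i$ to $i'$ and from $j'$ to $j$ have total length at most $\eps r$. It follows that $|r_{i'j'}-r_{ij}|\le\eps r$, so $i'j'\in E^*$. Thus $E^*$ is a $(1+2\eps)$-spanner.

\emph{The sparse spanner.} We use hashing, as in \cite{HIS}. Start with $H=\Pi$. For each nonempty $V_r$, draw $O(\log(n/\eps))$ independent, randomly shifted grids of side $6r\sqrt a$. In each occupied cell, join one point of $V_r$ to all the others. This adds $\Ot(n)$ edges in total, in time $\Ot(n)$. A grid separates two points at distance at most $3r$ with probability at most $1/2$, and its cells have diameter $6ra$. So w.h.p.\ every pair $i',j'$ as above is joined in $H$ by a path of length at most $12ra$. Hence $H$ is a $13a$-spanner.

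\emph{Listing violations.} Let $z$ be given, and put $N=\lceil n^{1/4}\rceil$. We list an edge only if the direct test lists it. This guarantees the second inclusion in Problem~\ref{prob:oracle}.

If $|V_r|\le N$, test all pairs in $V_r$ directly. Over all scales, this takes $\Ot(nN)$ tests. For each larger $V_r$, apply Lemma~\ref{lem:code} at scale $r$ to the examples $(x_i,z_i/(1+3\eps))$, $i\in V_r$. The strings have length $\Ot(1)$, and all of them are computed in time $\Ot(nb)$. W.h.p., the conclusion of the lemma holds for all ordered pairs, including those with $i=j$.

Split $V_r$ into at most $2|V_r|/N$ blocks of size at most $N$. For every ordered pair of blocks, equal or not, run $\CP(\gamma_0\eps)$ on the red strings of the first and the blue strings of the second. Take the majority of $O(\log(n/\eps))$ runs. If the answer is yes, test all pairs between the two blocks directly.

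Suppose that $e\in E^*$ has $s_e(z)>1+6\eps\ge(1+\eps)(1+3\eps)$. By Lemma~\ref{lem:code}(ii), its block pair answers yes at a scale that places $e$ in $E^*$. So $e$ is tested and listed, which proves the first inclusion.

There are $O(\sum_r|V_r|^2/N^2)=\Ot(n^2/N^2)$ block pairs. The closest pair calls therefore take time $\Ot(n^2N^{-\phi})=\Ot(n^{2-\phi/4})$. By Lemma~\ref{lem:code}(i), a block pair answers yes only if it contains a pair of stretch greater than $1+3\eps$. By the promise, there are $O(n^{5/4})$ such pairs, and each lies in $\Ot(1)$ block pairs over all scales. The number of direct tests is thus $\Ot(n^{5/4}N^2)=\Ot(n^{7/4})$, which is within the claimed bound.
\end{proof}

\end{document}
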